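# Accurate Inner-Product Protocols with Leakage Rate Below One Imply Oblivious Transfer

Claude

*Autonomous unpublished manuscript*

## Abstract

Two parties holding uniformly random databases in $\{\pm1\}^n$ can compute their inner product without cryptography if one of them hands over her database. This leaks $n$ bits, whereas oblivious transfer reduces the leakage to $O(\log n)$ bits. Haitner, Mazor, Silbak, Tsfadia and Yan [CRYPTO '25] showed that oblivious transfer is necessary for computationally differentially private protocols of error $O(n^{1/6})$. We ask how much secrecy such a conclusion requires, and measure secrecy only by the total pseudoentropy that the two databases lose.

We prove that for every constant $R<1$, an efficient protocol that leaks at most $Rn$ bits, and has error $o(\sqrt n)$ with probability $1-o(1)$, implies oblivious transfer. For larger errors we find the exact trade-off. Mean squared error $Dn$ together with leakage $Rn$, for constants $D<1$ and $R<1-H_2\big(\frac{1-\sqrt{1-D}}2\big)$, implies *infinitely-often* oblivious transfer. For computational differential privacy with constants $\varepsilon$ and $\delta<1/2$, the same conclusion holds whenever $D<(1-2\delta)/\cosh^4(\varepsilon/2)$. Each threshold is matched by protocols that use no cryptography. The oblivious transfer we obtain is secure against uniform semi-honest adversaries.

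**Keywords:** inner product; oblivious transfer; pseudoentropy; differential privacy

## 1 Introduction

Parties $\mathsf A$ and $\mathsf B$ hold independent uniform databases $X,Y\in\{\pm1\}^n$, and $\mathsf B$ wishes to output an estimate $Z$ of $\langle X,Y\rangle=\sum_iX_iY_i$. Under information-theoretic differential privacy, the error cannot be much smaller than $\sqrt n$ [MMPRTV10]. Under computational differential privacy (CDP), oblivious transfer (OT) gives constant error [BNO08, MPRV09]. In the converse direction, CDP protocols of error $o(\sqrt n)$ imply key agreement [HMST22], and those of error $O(n^{1/6})$ imply OT [HMSTY25].

These converses assume that every entry of both databases is protected. Some secrecy must be assumed, and the appendix of [HMSTY25] contains an instructive example. There, $\mathsf A$ reveals a random half of her entries, and $\mathsf B$ reveals his entries on the other half. The parties can then finish with constant error and no cryptography, although half of each database remains private.

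In that example the parties give away $n$ bits in total, just as if $\mathsf A$ had sent her entire database. To ask whether this is a coincidence, we use the computational analog of information cost, obtained by replacing entropy with pseudoentropy [HILL99].

**Definition 1.1 (Leakage rate).** Let $U$ and $V$ be the views of $\mathsf A$ and $\mathsf B$. A protocol has *leakage rate $R$* if there are random variables $X^*,Y^*$ over $\{\pm1\}^n$, not necessarily efficiently samplable, such that:

1. $(V,X^*)$ is computationally indistinguishable from $(V,X)$, and $(U,Y^*)$ from $(U,Y)$.
2. $H(X^*\mid V)+H(Y^*\mid U)\ge(2-R)n$ for all large $n$.

This is a very weak guarantee. A protocol of leakage rate $0.99$ may reveal 99% of the entries of $X$, or an arbitrary $0.99n$-bit function of $X$. Still, it hides more than the trivial protocols do.

**Question 1.2.** How much may an accurate inner-product protocol leak, and still imply OT?

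To the best of our knowledge, this question has not been considered before.

### 1.1 Our Results

Throughout, protocols run in polynomial time, and OT means OT secure against uniform semi-honest adversaries. Our first result is that, for small errors, any constant-factor saving over sending a database requires OT.

**Theorem 1.3 (Small error, informal).** For every constant $R<1$ there is $\zeta>0$ such that the following holds. If a protocol of leakage rate $R$ estimates $\langle X,Y\rangle$ within $\zeta\sqrt n$ with probability $1-\zeta$, then OT exists.

Rate $R=1$ needs no cryptography. On the other hand, OT allows exact computation with $O(\log n)$ bits of leakage [GMW87]. Hence, for protocols whose error is $o(\sqrt n)$ with probability $1-o(1)$, leakage $0.99n$ is achievable if and only if leakage $O(\log n)$ is.

Errors of order $\sqrt n$ do permit savings. Say that a protocol has *distortion $D$* if $\mathrm E(Z-\langle X,Y\rangle)^2\le Dn$ for all large $n$. Suppose $\mathsf A$ uses randomized response, flipping each entry with probability $(1-\sqrt{1-D})/2$ and sending the result. This gives distortion $D$ at leakage rate
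$$R^*(D)=1-H_2\Big(\frac{1-\sqrt{1-D}}2\Big),$$
where $H_2$ is the binary entropy function. Improving on this curve at any point requires OT that is secure for infinitely many security parameters (*io-OT*).

**Theorem 1.4 (Exact trade-off, informal).** For all constants $D\in[0,1)$ and $R<R^*(D)$, a protocol of distortion $D$ and leakage rate $R$ implies io-OT.

For example, answering $0$ has distortion $1$. Halving this costs $0.399\ldots n$ bits of leakage unless io-OT exists, whatever the number of rounds and whatever other assumptions are made.

The proofs apply to other measures of secrecy too. For CDP they locate the threshold exactly, including its dependence on $\delta$.

**Theorem 1.5 (Differential privacy, informal).** Fix constants $\varepsilon>0$ and $0\le\delta<1/2$, and let
$$D^*(\varepsilon,\delta)=\frac{1-2\delta}{\cosh^4(\varepsilon/2)}.$$
An $(\varepsilon,\delta)$-CDP protocol of constant distortion $D<D^*(\varepsilon,\delta)$ implies io-OT. Moreover, for some $\zeta=\zeta(\varepsilon,\delta)>0$, an $(\varepsilon,\delta)$-CDP protocol that has error at most $\zeta\sqrt n$ with probability $1-\zeta$ implies OT.

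Every distortion above $D^*$ is achievable without cryptography (Appendix A). At $\delta=1/2$ the matching protocol becomes the half-and-half example above.

**Comparison with [HMSTY25].** Their theorem assumes CDP with $\delta\le1/(3n)$ and error $O_\varepsilon(n^{1/6})$. Theorems 1.3 and 1.4 assume no differential privacy, and Theorem 1.5 allows errors of order $\sqrt n$ and every $\delta<1/2$.

Their theorem is stronger in other respects. It lets $\varepsilon$ grow with $n$, works at the fixed confidence $0.999$, and comes with an explicit black-box security reduction. Our security proofs use a compactness argument, and our io-OT protocols depend on the code of near-optimal efficient predictors. Confidence close to one is unavoidable in Theorem 1.3 as $R\to1$, since $\mathsf A$ could simply send $X$ with probability $R$.

### 1.2 Open Questions

We do not know whether "infinitely often" can be removed from Theorem 1.4, or whether an inverse-polynomial improvement over $R^*$ already implies OT. It would also be interesting to know for which other functions beating the information complexity by computational means requires OT.

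### 1.3 Paper Organization

Section 2 outlines the proofs and Section 3 discusses related work. Section 4 contains definitions and general tools. Section 5 states the main theorems and derives them from three lemmas, of which the two central ones are proved in Sections 6 and 7. The appendices contain the matching protocols, the OT amplification, and the remaining proofs.

## 2 Proof Overview

**A variance criterion.** Suppose that at the end of a protocol, $\mathsf A$ holds a number $\alpha$ and $\mathsf B$ holds a number $\beta$. Given the transcript, the two numbers are independent. So if each party, with unbounded time, estimates the other's number, their two mean squared errors sum to at most $\mathrm E(\alpha-\beta)^2$. We show that if *efficient* parties miss this bound by a constant, then OT exists (Lemma 4.6).

To reason about the best efficient estimate, we pass to a subsequence of input lengths along which all efficiently computable quantities converge in distribution. In the limit, the best efficient estimate is an ordinary conditional expectation.

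**The construction.** After running the inner-product protocol, the parties split the coordinates at random into $L$ blocks and pick a random block $t$. Party $\mathsf A$ reveals her entries before block $t$, and $\mathsf B$ reveals his entries after it. Inside block $t$, both reveal slightly noisy entries.

The inner product is now the sum of a term known to $\mathsf A$, a term known to $\mathsf B$, and the inner product $G$ of the two noise vectors. Using $Z$, the parties obtain $\alpha$ and $\beta$ with $\beta-\alpha\approx G$. By the criterion, it suffices that the fractions of the variance of $G$ that the two parties can explain sum to less than one.

Since $\mathsf B$'s noise is fresh, predicting $G$ is no easier for him than predicting $\mathsf A$'s noise at a single coordinate (Lemma 4.4). When the noise is rare, this requires him to be almost certain of her entry. Each such entry accounts for almost one bit of leakage in the chain rule. Thus the two fractions sum to at most about $R$.

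**The exact trade-off.** If io-OT does not exist, the criterion forces the two parties' conditional expectations to commute, in every protocol (Corollary 4.7). Revealing $X$ from left to right and $Y$ from right to left then gives two commuting filtrations. They extract from the error a sequence of orthogonal pieces, one per block.

The difficulty is to bound each piece from below. A piece involves the *sum* of $X_iY_i$ over a block. Lemma 4.4 only handles sums with random signs, that is, *differences* of two random sub-blocks. A sum could be much easier to predict than a difference if the sub-blocks were negatively correlated.

We exclude this by comparing both sub-blocks with a third. Negative correlation would mean that revealing one more sub-block noticeably improves some party's predictions, and this can happen only a few times. What remains is the inequality
$$D\gtrsim\mathrm E\big[(1-p^2)(1-q^2)\big],$$
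where $p$ and $q$ are the best efficient predictions of one entry of $X$ and one entry of $Y$. Both exact thresholds follow from it by calculus.

## 3 Related Works

**Two-party CDP.** Accurate CDP protocols for the inner product cannot be based in a black-box way on one-way functions [HOZ16] or on key agreement [ACLT23]. For XOR, [HMSS19] determined up to a constant factor the accuracy at which OT becomes necessary. Opening complementary random sets of entries is the idea behind the protocols of [HMST22, HMSTY25], and perturbing the opened entries was introduced in [HMSTY25].

**Information cost.** Estimating the inner product within a small multiple of $\sqrt n$ requires $\Omega(n)$ communication [CR12] and $\Omega(n)$ information [KLLRX15]. The threshold of $n$ bits appears in the anti-concentration theorem of Rao and Yehudayoff [RY22]. Sharp constants are known for estimating correlations [HLPS19] and for the inner product modulo two [CZ26]. These bounds concern unbounded parties and do not restrict leakage in the sense of Definition 1.1. Conditioning on a prefix of one input and a suffix of the other is a standard device in this area [BBCR10].

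**OT from weak primitives.** Theorem 1.3 resembles the theorem that private information retrieval with less communication than the database implies OT [DMO00]. Gupta, Ishai, Maji and Sahai [GIMS15] extract OT from the inner-product correlation modulo two under bounded information-theoretic leakage. Their setting is exact and algebraic, while ours is approximate and computational.

Our variance criterion treats a real-valued analog of the unfair noisy channels of [DKS99]. Its proof uses the repetition idea of [CK88], the post-selection step of [HMSS19], and the amplification theorem of [Wul07, Wul09].

**Efficient prediction.** Our limit spaces are a compactness version of the optimal forecasters of [HNOSS20], who used them to obtain infinitely-often key agreement. Lemma 4.4 estimates Fourier coefficients by sampling, in the spirit of [GL89]. The passage from pseudoentropy to logarithmic loss is the easy direction of [VZ12].

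## 4 Preliminaries

The length $n$ also serves as the security parameter. We treat uniform choices from $[m]$ and coins of rational bias as primitive operations. Real numbers such as $\sqrt n$ are computed to precision $2^{-n}$, which affects none of our limits. A *public* random choice is made by $\mathsf A$ and sent to $\mathsf B$.

### 4.1 Protocols

An *inner-product protocol* is a PPT protocol with private inputs in $\{\pm1\}^n$, at the end of which $\mathsf B$ outputs a number $Z$. A party's view consists of its input, its coins and the transcript. The protocol is *$\zeta$-accurate* if, on uniform inputs and for all large $n$,
$$\Pr\big[|Z-\langle X,Y\rangle|\le\zeta\sqrt n\big]\ge1-\zeta .$$

The protocol is *$(\varepsilon,\delta)$-CDP* if the following holds, together with the symmetric condition on $\mathsf A$'s view. For every polynomial-size circuit family $\mathsf D$, and every sequence of inputs $y$ and $x,x'$ with $x$ and $x'$ differing in one entry,
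$$\Pr[\mathsf D(V(x,y))=1]\le e^\varepsilon\Pr[\mathsf D(V(x',y))=1]+\delta+o(1).$$
In particular, the case $\delta=0$ covers every vanishing $\delta(n)$.

### 4.2 Weak Erasure Channels and Oblivious Transfer

For an infinite set $N\subseteq\mathbb N$, *OT on $N$* is a PPT protocol that meets the usual correctness and semi-honest security requirements of OT, against uniform PPT distinguishers, for security parameters in $N$. OT means OT on $\mathbb N$, and io-OT means OT on some infinite set.

**Definition 4.1 (WEC).** Consider a no-input PPT protocol in which $\mathsf A$ outputs a bit, and $\mathsf B$ outputs $\bot$ with probability $1/2$ and a bit otherwise. It is a *$\theta$-WEC on $N$* if for every PPT adversary and all large $n\in N$:

1. Given that $\mathsf B$ outputs a bit, it differs from $\mathsf A$'s with probability at most $\theta$.
2. From $\mathsf A$'s view, the adversary distinguishes whether $\mathsf B$ output $\bot$ with advantage at most $\theta$.
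3. Given that $\mathsf B$ outputs $\bot$, the adversary guesses $\mathsf A$'s bit from $\mathsf B$'s view with probability at most $(1+\theta)/2$.

**Theorem 4.2 ([Wul07, Wul09], as stated in [HMSTY25]).** If $88\theta\le1-\theta$, then a $\theta$-WEC implies OT.

The construction and its black-box security reduction work separately for each security parameter. Hence a $0.001$-WEC on $N$ gives OT on $N$.

### 4.3 Limit Spaces

An *experiment* consists of the output $\omega$ of a PPT sampler on input $1^n$, together with an independent infinite random *tape*. A *statistic* is a deterministic polynomial-time algorithm that maps $1^n$, $\omega$ and a prefix of the tape to a rational number, and each of whose moments is bounded uniformly in $n$. It is *bounded* if its values lie in a fixed finite interval. A *view* is a polynomial-time function $T$ of $\omega$. A *$T$-statistic* is a statistic that accesses only $T$ and the tape.

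There are countably many experiments and statistics, and the laws of each statistic form a tight family. By Prokhorov's theorem and a diagonal argument, every infinite subset of $\mathbb N$ therefore contains an infinite set along which, in every experiment, the joint law of all statistics converges weakly. We call such a set *convergent*.

Given a convergent set, we regard the statistics of an experiment as random variables under their limit law. We write $\mathrm E_n$ for expectation at length $n$, and $\mathbb E$ and $\|\cdot\|$ for expectation and $L^2$ norm in the limit. The moment bounds give
$$\mathbb E\,\phi(F_1,\dots,F_k)=\lim\mathrm E_n\,\phi(F_1,\dots,F_k)$$
for every continuous $\phi$ of polynomial growth. We let $P_T$ denote conditional expectation, in the limit, given all $T$-statistics. It is an orthogonal projection of $L^2$.

**Fact 4.3.** Let $T$ be a view and $F$ a statistic.

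1. The bounded $T$-statistics are dense in the range of $P_T$. Consequently,
$$\|(1-P_T)F\|^2=\inf_G\,\lim\mathrm E_n(F-G)^2,$$
where $G$ ranges over the bounded $T$-statistics.
2. Suppose $F$ does not read the tape. If a view $T'$ can be sampled efficiently from $T$ with the correct joint distribution of $(F,T,T')$, then $P_{(T,T')}F=P_TF$.

*Proof.* Bounded continuous functions of finitely many $T$-statistics are dense in the range of $P_T$. By the Stone–Weierstrass theorem, so are rational polynomials in truncated $T$-statistics. These are bounded $T$-statistics, which proves Item 1.

For Item 2, a $T$-statistic can sample $T'$ from an unread part of the tape. Hence the infimum in Item 1 is the same for $T$ and for $(T,T')$. The two ranges are nested, so the two projections of $F$ coincide. ∎

We use two further properties of limit spaces, both proved in Appendix C. The first relates predicting a randomly signed sum to predicting one of its terms.

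Suppose $\omega$ includes a set $M\subseteq[n]$ with $\Pr[i\in M]=\pi$ for every $i$, where $\pi>0$ is a constant. Let $\chi=(\chi_i)_{i\in M}$ be fresh independent samples from a fixed, efficiently samplable, finitely supported distribution of mean $0$ and variance $1$. The *global* experiment is $(\omega,\chi)$. The *local* experiment is $(\omega,I)$ for a uniform $I\in[n]$, conditioned on $I\in M$. For a bounded local statistic $w$, define the global statistic
$$\Gamma w=\frac1{\sqrt{\pi n}}\sum_{i\in M}\chi_i\,w(\omega,i).$$

**Lemma 4.4 (Random signs).** The map $\Gamma$ extends to a linear isometry from the local $L^2$ space into the global one. For every view $T$ of $\omega$ that includes $M$,
$$P_{(T,\chi)}\,\Gamma=\Gamma\,P_{(T,I)}.$$

**Lemma 4.5 (Independent runs).** Run $k=O(1)$ experiments independently, splitting the tape into one tape per run. Let $T_j$ be a view of run $j$, and let $\xi_j$ be a bounded, possibly complex-valued, statistic of run $j$. Let $P_j$ condition on the statistics that access only $T_j$ and tape $j$. Then the variables $P_j\xi_j$ are independent, and
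$$P_{(T_1,\dots,T_k)}\prod_j\xi_j=\prod_jP_j\xi_j.$$

### 4.4 The Variance Criterion

The following lemma is proved in Appendix B.

**Lemma 4.6.** Let $U,V$ be the views in a no-input PPT protocol, let $\alpha$ be a $U$-statistic, and let $\beta$ be a $V$-statistic. Let $N$ be infinite and let $0<v<m$ be constants. Suppose that along every convergent subset of $N$,
$$\|\alpha-\beta\|^2\le v\qquad\text{and}\qquad\|(1-P_V)\alpha\|^2+\|(1-P_U)\beta\|^2\ge m.$$
Then there is OT on $N$.

**Corollary 4.7.** If io-OT does not exist, then $P_UP_V=P_VP_U$ for every no-input PPT protocol and along every convergent set.

*Proof.* Apply Lemma 4.6 with $N$ equal to the convergent set. Since there is no OT on $N$,
$$\|(1-P_V)\alpha\|^2+\|(1-P_U)\beta\|^2\le\|\alpha-\beta\|^2$$
for all $U$-statistics $\alpha$ and $V$-statistics $\beta$. By density, this holds for all $\alpha$ in the range of $P_U$ and all $\beta$ in the range of $P_V$.

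Taking $\beta=P_V\alpha$ gives $(1-P_U)P_V\alpha=0$. Thus $P_VP_U=P_UP_VP_U$. The right-hand side is self-adjoint, so it also equals $P_UP_V$. ∎

## 5 Oblivious Transfer from Leaky Inner Product

The following two theorems are the formal versions of Theorems 1.3–1.5. In both, $R,D,\varepsilon,\delta$ are constants, with $\varepsilon>0$ and $0\le\delta<1/2$.

**Theorem 5.1.** For every $R<1$ there is $\zeta>0$ such that a $\zeta$-accurate inner-product protocol of leakage rate $R$ implies OT. For every $\varepsilon,\delta$ there is $\zeta>0$ such that a $\zeta$-accurate $(\varepsilon,\delta)$-CDP inner-product protocol implies OT.

**Theorem 5.2.** Assume that io-OT does not exist, and let $\Pi$ be an inner-product protocol of distortion $D\in[0,1)$.

1. If $\Pi$ has leakage rate $R$, then $R\ge R^*(D)$.
2. If $\Pi$ is $(\varepsilon,\delta)$-CDP, then $D\ge D^*(\varepsilon,\delta)$.

We handle both notions of secrecy through their effect on predicting a single entry. For a rational $a\in[0,1]$, run $\Pi$ on uniform inputs and choose a uniform $I\in[n]$. Put each $i\ne I$ into a set $J$ independently with probability $a$. Define
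$$V_a=(V,I,J,X_J),\quad U_a=(U,I,J,Y_J),\qquad p_a=P_{V_a}X_I,\quad q_a=P_{U_a}Y_I .$$
The law of $p_a$ depends only on the convergent set and on the distributions of $(X_I,V_a)$, and similarly for $q_a$.

**Definition 5.3 (Hiding).** A *cost function* is a continuous $\varphi\colon[-1,1]\to[0,1]$ with $\varphi(\pm1)=1$. Protocol $\Pi$ is *$(\varphi,R)$-hiding* if along every convergent set, and for every $L\in\mathbb N$,
$$\frac1L\sum_{t=0}^{L-1}\big(\mathbb E\,\varphi(p_{t/L})+\mathbb E\,\varphi(q_{t/L})\big)\le R .$$

We use two cost functions:
$$c(p)=1-H_2\Big(\frac{1+p}2\Big),\qquad c_\varepsilon(p)=\frac{\max(|p|-\tau,0)}{1-\tau},\quad\text{where }\tau=\tanh(\varepsilon/2).$$

**Lemma 5.4.** A protocol of leakage rate $R$ is $(c,R)$-hiding. An $(\varepsilon,\delta)$-CDP protocol is $(c_\varepsilon,2\delta)$-hiding.

**Lemma 5.5.** For every cost function $\varphi$ and every $R\in[0,1)$ there is $\zeta>0$ such that a $\zeta$-accurate $(\varphi,R)$-hiding protocol implies OT.

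**Lemma 5.6.** Assume that io-OT does not exist, and that some $(\varphi,R)$-hiding protocol has distortion $D$. Then for every $\gamma>0$ there are jointly distributed random variables $p,q\in[-1,1]$ with
$$\mathbb E[\varphi(p)+\varphi(q)]\le R\qquad\text{and}\qquad\mathbb E[(1-p^2)(1-q^2)]\le D+\gamma .$$

These lemmas are proved in Appendix C, Section 6 and Section 7, respectively. Theorem 5.1 is immediate from Lemmas 5.4 and 5.5.

*Proof of Theorem 5.2.* In each item, take $p,q$ from Lemmas 5.4 and 5.6, for some $0<\gamma<1-D$.

*Item 1.* Let
$$f(t)=c(\sqrt t)=\frac1{\ln2}\sum_{k\ge1}\frac{t^k}{2k(2k-1)},$$
so that $R^*(D)=f(1-D)$. The function $f$ is continuous, increasing and convex on $[0,1]$. Let $g(u)=f(1-e^{-u})$. Writing $t=1-e^{-u}$,
$$g'(u)=(1-t)f'(t)=\frac1{2\ln2}\Big(1-\sum_{k\ge1}\frac{2t^k}{4k^2-1}\Big),$$
which decreases in $u$. So $g$ is concave with $g(0)=0$, and hence subadditive. This means that
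$$f\big(1-(1-p^2)(1-q^2)\big)\le f(p^2)+f(q^2)=c(p)+c(q),$$
including at $|p|=1$ or $|q|=1$ by continuity. Jensen's inequality gives $f(1-D-\gamma)\le R$. Let $\gamma\to0$.

*Item 2.* We have $1-p^2\ge(1-\tau^2)(1-c_\varepsilon(p))$. This is clear for $|p|\le\tau$. For $|p|>\tau$, the right-hand side equals $(1+\tau)(1-|p|)\le1-p^2$. Therefore
$$D+\gamma\ge(1-\tau^2)^2\,\mathbb E[1-c_\varepsilon(p)-c_\varepsilon(q)]\ge(1-\tau^2)^2(1-2\delta)=D^*(\varepsilon,\delta).$$
Let $\gamma\to0$. ∎

## 6 Oblivious Transfer from Small Error (Proof of Lemma 5.5)

Let $\gamma=(1-R)/20$ and $L=\lceil1/\gamma\rceil$. For $\rho\in(0,1)$ write $s=\sqrt{1-\rho^2}$ and
$$k_\rho(p)=\frac{s^2p^2}{1-\rho^2p^2}.$$
This function is at most $1$ on $[-1,1]$. As $\rho\to1$, it tends to $0$ uniformly on compact subsets of $(-1,1)$. Since $\varphi$ is a cost function, we can fix a rational $\rho$ such that $s\le\gamma$ and $k_\rho\le\varphi+\gamma$ on $[-1,1]$. Finally, fix an integer $C\ge5\sqrt L/(\gamma s^2)$ and let $\zeta=C^{-4}$.

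> **Protocol 6.1.**
>
> 1. The parties run $\Pi$ on uniform inputs $X,Y$. Party $\mathsf B$ truncates his output to $[-C\sqrt n,C\sqrt n]$, obtaining $\bar Z$.
> 2. They publicly choose independent uniform $t,\lambda_1,\dots,\lambda_n\in[L]$. Let $M=\{i:\lambda_i=t\}$.
> 3. $\mathsf A$ sends $X_i$ for all $i$ with $\lambda_i<t$, and $\mathsf B$ sends $Y_i$ for all $i$ with $\lambda_i>t$.
> 4. For $i\in M$, they send $\tilde X_i$ and $\tilde Y_i$, obtained by flipping $X_i$ and $Y_i$ independently with probability $(1-\rho)/2$. Let $u_i=(X_i-\rho\tilde X_i)/s$ and $v_i=(Y_i-\rho\tilde Y_i)/s$.
> 5. With $\nu=s^2\sqrt{n/L}$, the outputs of $\mathsf A$ and $\mathsf B$ are
> $$\alpha=\frac1\nu\Big(\sum_{\lambda_i>t}X_iY_i+\rho s\sum_{i\in M}u_i\tilde Y_i\Big),\qquad\beta=\frac1\nu\Big(\bar Z-\sum_{\lambda_i<t}X_iY_i-\rho\sum_{i\in M}\tilde X_iY_i\Big).$$

Given $t$, each of these sums has independent, bounded, mean-zero terms. Hence $\alpha$ and $\beta$ are statistics. Let $\hat U,\hat V$ be the views in Protocol 6.1, fix any convergent set, and let
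$$G=\frac1{\sqrt{n/L}}\sum_{i\in M}u_iv_i .$$
The $u_i$ and $v_i$ are independent with mean $0$ and variance $1$, so $\|G\|=1$.

### 6.1 Accuracy

**Claim 6.2.** $\|\beta-\alpha-G\|\le\gamma$.

*Proof.* For $i\in M$ we have $X_iY_i=s^2u_iv_i+\rho s\,u_i\tilde Y_i+\rho\tilde X_iY_i$. Hence $\beta-\alpha-G=(\bar Z-\langle X,Y\rangle)/\nu$.

Let $S=\langle X,Y\rangle/\sqrt n$, and let $\bar S$ be its truncation to $[-C,C]$. Then $\|S-\bar S\|\le\|S^2\|/C\le\sqrt3/C$. By accuracy, $\|\bar Z/\sqrt n-\bar S\|\le\zeta+2C\sqrt\zeta\le3/C$. So $\|\beta-\alpha-G\|\le5\sqrt L/(Cs^2)\le\gamma$. ∎

### 6.2 Secrecy

**Claim 6.3.** $\|P_{\hat V}G\|^2+\|P_{\hat U}G\|^2\le1-10\gamma$.

*Proof.* Since $t$ is public, each squared norm is the average of its values for fixed $t$. So fix $t$ and consider $\mathsf B$.

*Reduction to one coordinate.* Let $\chi_i=(\rho-Y_i\tilde Y_i)/s$ for $i\in M$. These variables record $\mathsf B$'s flips. They are fresh and independent, with mean $0$ and variance $1$, and $v_i=Y_i(s+\rho\chi_i)$. In the notation of Lemma 4.4, with $\pi=1/L$,
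$$G=\rho\,\Gamma(u_IY_I)+sG',\qquad\text{where }G'=\frac1{\sqrt{n/L}}\sum_{i\in M}u_iY_i\ \text{ and }\ \|G'\|=1 .$$
The view $\hat V$ is $(T,\chi)$, where $T$ consists of $V$, the labels, and the entries sent by $\mathsf A$. By Lemma 4.4, and since $Y_I$ is a sign known to $\mathsf B$,
$$\|P_{\hat V}G\|\le\|P_{(T,I)}u_I\|+s .\tag{1}$$

*One coordinate.* In the local experiment, give $\mathsf B$ all $X_i$ with $i\ne I$ and $\lambda_i\le t$. This can only increase the norm in (1). His view then consists of $(V_{t/L},\tilde X_I)$ and data that he can sample by himself. By Fact 4.3 we may drop that data.

Write $p=p_{t/L}$. For a bounded $V_{t/L}$-statistic $F$ and $b\in\{\pm1\}$, averaging over the flip of $X_I$ gives
$$\mathbb E\big[F\,\mathbf 1_{\tilde X_I=b}\big]=\mathbb E\Big[F\,\frac{1+\rho bp}2\Big]$$
and
$$\mathbb E\big[F\,\mathbf 1_{\tilde X_I=b}\,u_I\big]=\mathbb E\Big[F\,\frac{(1+\rho bX_I)(X_I-\rho b)}{2s}\Big]=\frac s2\,\mathbb E[Fp].$$
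Hence $P_{(V_{t/L},\tilde X_I)}u_I=sp/(1+\rho p\tilde X_I)$. The squared norm of this variable is
$$\mathbb E\sum_{b=\pm1}\frac{s^2p^2}{2(1+\rho bp)}=\mathbb E\,k_\rho(p).$$
With (1), this yields $\|P_{\hat V}G\|^2\le\mathbb E\,k_\rho(p)+3s\le\mathbb E\,\varphi(p_{t/L})+4\gamma$.

*Averaging.* Symmetrically, $\|P_{\hat U}G\|^2\le\mathbb E\,\varphi(q_{(L-t+1)/L})+4\gamma$. Now average over $t\in[L]$. Shifting the summation range of Definition 5.3 by one costs at most $2/L\le2\gamma$. The total is therefore at most $R+10\gamma=1-10\gamma$. ∎

*Proof of Lemma 5.5.* By Claim 6.2, $\|\alpha-\beta\|^2\le(1+\gamma)^2\le1+3\gamma$. By Claim 6.3,
$$\|(1-P_{\hat V})G\|^2+\|(1-P_{\hat U})G\|^2\ge1+10\gamma .$$
Replacing $G$ with $\beta-\alpha$ decreases each term by at most $2\gamma$. Since $P_{\hat V}\beta=\beta$ and $P_{\hat U}\alpha=\alpha$, we get
$$\|(1-P_{\hat V})\alpha\|^2+\|(1-P_{\hat U})\beta\|^2\ge1+6\gamma .$$
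Both bounds hold along every convergent set, so Lemma 4.6 gives OT on $\mathbb N$. ∎

## 7 The Exact Trade-off (Proof of Lemma 5.6)

Fix a convergent set and an integer $L\ge6/\gamma$, and let $K=3L$. Run $\Pi$ on uniform inputs, and publicly choose independent uniform labels $\lambda_i\in[K]$. Define
$$S_k=\frac1{\sqrt n}\sum_{\lambda_i=k}X_iY_i,\qquad S=\sum_{k=1}^KS_k .$$

For $\mathcal J\subseteq[K]$, let $B_{\mathcal J}$ be the projection for the view consisting of $V$, the labels, and all $X_i$ with $\lambda_i\in\mathcal J$. Let $A_{\mathcal J}$ be the projection for the view consisting of $U$, the labels, and all $Y_i$ with $\lambda_i\in\mathcal J$. These projections have three properties.

- Their ranges grow with $\mathcal J$.
- If $k\in\mathcal J$, then $A_{\mathcal J}S_k=B_{\mathcal J}S_k=S_k$.
- Every $A_{\mathcal J'}$ commutes with every $B_{\mathcal J}$. This is Corollary 4.7, applied to the protocol that ends by sending the corresponding entries.

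Let $e=(1-B_\emptyset)S$. Truncating $Z/\sqrt n$ to $[-C,C]$ gives a $V$-statistic within distance $\sqrt D+\sqrt3/C$ of $S$. Letting $C\to\infty$ shows that $\|e\|^2\le D$.

For $t\in[L]$, let *group $t$* be $\{3t-2,3t-1,3t\}$. Let $\mathcal J_t$ be the set of labels before it, and $\mathcal J'_t$ the set of labels after it. Define
$$Q_t=(1-A_{\mathcal J'_t})(1-B_{\mathcal J_t}),\qquad e_t=Q_t(S_{3t-2}+S_{3t-1}+S_{3t}).$$
Each $Q_t$ is a product of commuting orthogonal projections, and so is an orthogonal projection itself.

### 7.1 Decomposing the Error

**Claim 7.1.** $\sum_t\|e_t\|^2\le D$.

*Proof.* The projection $Q_t$ annihilates the range of $B_\emptyset$, and every $S_k$ with $k$ outside group $t$. Hence $Q_te=e_t$, and $\mathbb E[e\,e_t]=\|e_t\|^2$.

Let $t<t'$. The projection $B_{\mathcal J_{t'}}$ commutes with $Q_t$ and fixes the three sums of group $t$, so it fixes $e_t$. It annihilates $e_{t'}$. Thus the $e_t$ are pairwise orthogonal, and Bessel's inequality gives $\sum_t\|e_t\|^2\le\|e\|^2$. ∎

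To bound $\|e_t\|$ from below, we use the identity
$$\|e_t\|^2=\frac12\sum_{\{j,k\}}\|Q_t(S_j-S_k)\|^2+3\sum_{\{j,k\}}\mathbb E[Q_tS_j\cdot Q_tS_k],\tag{2}$$
where both sums range over the three pairs in group $t$.

### 7.2 The Differences

**Claim 7.2.** For distinct $j,k$ in group $t$ there are jointly distributed $p,q$, with the laws of $p_{(t-1)/L}$ and $q_{(L-t)/L}$ respectively, such that
$$\|Q_t(S_j-S_k)\|^2=\frac2K\,\mathbb E[(1-p^2)(1-q^2)].$$

*Proof.* Let $M=\{i:\lambda_i\in\{j,k\}\}$. Let $\omega$ consist of the execution of $\Pi$ and the labels, with $j$ and $k$ merged into one label. For $i\in M$, let $\chi_i=1$ if $\lambda_i=j$ and $\chi_i=-1$ otherwise. This is the setting of Lemma 4.4 with $\pi=2/K$. Writing $x=X_I$ and $y=Y_I$, we have $S_j-S_k=\sqrt{2/K}\;\Gamma(xy)$.

Let $A$ and $B$ be the local projections that correspond to $A_{\mathcal J'_t}$ and $B_{\mathcal J_t}$. Applying Lemma 4.4 to each of them gives
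$$\|Q_t(S_j-S_k)\|^2=\frac2K\,\|(1-A)(1-B)(xy)\|^2 .$$

Let $p=Bx$ and $q=Ay$. In the local experiment, the labels of the indices other than $I$ are still independent and distributed as before. So the two views are $V_{(t-1)/L}$ and $U_{(L-t)/L}$, together with labels that each party could sample alone. By Fact 4.3, $p$ and $q$ have the stated laws.

The local experiment is itself a no-input protocol, so $AB=BA$ by Corollary 4.7. Since $Ax=x$, we get $Ap=BAx=p$. Similarly $Bq=q$. Therefore
$$(1-A)(1-B)(xy)=(1-A)\big((x-p)y\big)=(x-p)(y-q).$$
Conditioning first on $\mathsf B$'s statistics and then on $\mathsf A$'s gives
$$\mathbb E[(x-p)^2(y-q)^2]=\mathbb E[(1-p^2)(y-q)^2]=\mathbb E[(1-p^2)(1-q^2)].\qquad∎$$

### 7.3 The Cross Terms

For $0\le r\le K-2$, define
$$a(r)=\|A_{\mathcal J}(S_j-S_l)\|^2,\qquad b(r)=\|B_{\mathcal J}(S_j-S_l)\|^2,$$
where $|\mathcal J|=r$ and $j,l\notin\mathcal J$ are distinct. Permuting the label names is efficient and preserves the distribution of the experiment. Hence, by Fact 4.3, these values depend only on $r$.

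Both sequences are nondecreasing, and both lie in $[0,2/K]$ because $\|S_j-S_l\|^2=2/K$. Let
$$\Delta_t=\big(a(K-3t+1)-a(K-3t)\big)+\big(b(3t-2)-b(3t-3)\big).$$
Different values of $t$ use different increments, so
$$\sum_t\Delta_t\le4/K.\tag{3}$$

**Claim 7.3.** For distinct $j,k$ in group $t$, we have $\mathbb E[Q_tS_j\cdot Q_tS_k]\ge-\Delta_t/2$.

*Proof.* Let $l$ be the third label of the group. Write
$$A=A_{\mathcal J'_t},\quad A'=A_{\mathcal J'_t\cup\{j\}},\quad B=B_{\mathcal J_t},\quad B'=B_{\mathcal J_t\cup\{k\}}.$$
The operator $Q'=A'Q_tB'=(A'-A)(B'-B)$ is a product of two commuting orthogonal projections. Since $A'S_j=S_j$ and $B'S_k=S_k$,
$$\mathbb E[Q_tS_j\cdot Q_tS_k]=\mathbb E[S_j\cdot A'Q_tB'S_k]=\mathbb E[Q'S_j\cdot Q'S_k]\ge-\tfrac14\|Q'(S_j-S_k)\|^2 .$$

Write $S_j-S_k=(S_j-S_l)-(S_k-S_l)$. Neither $j$ nor $l$ is opened for $B'$, so
$$\|Q'(S_j-S_l)\|^2\le\|(B'-B)(S_j-S_l)\|^2=b(3t-2)-b(3t-3).$$
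Neither $k$ nor $l$ is opened for $A'$, so
$$\|Q'(S_k-S_l)\|^2\le\|(A'-A)(S_k-S_l)\|^2=a(K-3t+1)-a(K-3t).$$
Together these give $\|Q'(S_j-S_k)\|^2\le2\Delta_t$. ∎

*Proof of Lemma 5.6.* Choose $t$ and a pair in group $t$ uniformly among the $K$ possibilities, and let $(p,q)$ be as in Claim 7.2. Both $(t-1)/L$ and $(L-t)/L$ are uniform over $\{0,1/L,\dots,(L-1)/L\}$. So the hiding property gives $\mathbb E[\varphi(p)+\varphi(q)]\le R$.

Summing (2) over $t$, and using Claims 7.1–7.3 and (3),
$$D\ge\mathbb E[(1-p^2)(1-q^2)]-\frac92\sum_t\Delta_t\ge\mathbb E[(1-p^2)(1-q^2)]-\frac6L .\qquad∎$$

## A Matching Protocols Without Cryptography

**Leakage.** Let $\rho\in[0,1]$ be rational. Party $\mathsf A$ flips each entry with probability $(1-\rho)/2$ and sends the result $\tilde X$. Party $\mathsf B$ outputs $\rho\langle\tilde X,Y\rangle$. The distortion is $1-\rho^2$. Taking $X^*=X$ and $Y^*=Y$, the leakage rate is $c(\rho)=R^*(1-\rho^2)$.

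**Differential privacy.** We combine randomized response with the half-and-half example. Let $\delta\le1/2$ and $D>D^*(\varepsilon,\delta)$. Pick rationals $0\le\delta'\le\delta$ and $0\le\rho<\tanh(\varepsilon/2)$ with $(1-2\delta')(1-\rho^2)^2<D$.

1. Independently and publicly, each coordinate is assigned to $\mathsf A$ with probability $\delta'$, to $\mathsf B$ with probability $\delta'$, and otherwise to neither.
2. $\mathsf A$ sends $p_i=X_i$ on her coordinates, and $p_i=\rho\tilde X_i$ elsewhere. Party $\mathsf B$ sends a vector $q$ in the same way.
3. $\mathsf A$ sends $\langle X-p,q\rangle$ plus Laplace noise of scale $2/\varepsilon'$, where $\varepsilon'$ is a positive rational with $\varepsilon'\le\varepsilon-2\operatorname{artanh}\rho$.
4. $\mathsf B$ adds $\langle p,Y\rangle$ and outputs the result.

Up to sign, the error is $\langle X-p,Y-q\rangle$ plus the Laplace noise. Its mean square is $(1-2\delta')(1-\rho^2)^2n+O(1)$. An entry is opened with probability at most $\delta$, and otherwise it is $\varepsilon$-differentially private by composition.

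## B Oblivious Transfer from a Variance Gap (Proof of Lemma 4.6)

Let $\mathsf A$ sample and send the part of the tape that $\alpha$ and $\beta$ read. Their fourth moments are uniformly bounded, so truncating them at a large constant changes $v$ and $m$ arbitrarily little. We may thus assume that $\alpha,\beta$ are outputs of the protocol, and that $W=\alpha-\beta$ satisfies $|W|\le C$ for a constant $C$. The second hypothesis now reads
$$\|(1-P_V)W\|^2+\|(1-P_U)W\|^2\ge m .$$

Fix a rational $\mu>0$ small enough that
$$\kappa:=e^{-\mu^2m+2C^4\mu^4}\ <\ r:=1-\mu^2v .$$
Fix an integer $h$ large enough that $k=\lceil4r^{-h}\rceil$ satisfies $\eta:=\sqrt{8k\kappa^h}<0.001$. These constants depend only on $v,m,C$. The analysis below is along an arbitrary convergent subset of $N$.

### B.1 From Numbers to Bits

> **Protocol B.1.**
>
> 1. Run the given protocol $2h$ times, exchanging the roles in half of the runs. Let $\bar\alpha$ and $\bar\beta$ be the sums of the outputs obtained by $\mathsf A$ and by $\mathsf B$.
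> 2. Publicly choose a uniform $\phi\in\{0,\pi/2\}$.
> 3. $\mathsf A$ outputs a random sign $a$ of mean $\cos(\phi+\mu\bar\alpha)$, and $\mathsf B$ outputs a random sign $b$ of mean $\cos(\phi+\mu\bar\beta)$.

**Claim B.2.** Let $w=ab$. Then $\mathbb E\,w\ge r^h/2$, and $\|P_Tw\|^2\le\kappa^h$ for either party's view $T$.

*Proof.* Let $\Xi=e^{\mathrm i\mu(\bar\alpha-\bar\beta)}$. It is the product of $h$ copies of $e^{\mathrm i\mu W}$ and $h$ copies of $e^{-\mathrm i\mu W}$, all independent. For an independent copy $W'$ of $W$,
$$|\mathbb E\,e^{\mathrm i\mu W}|^2=\mathbb E\cos\mu(W-W')\ge1-\mu^2v .$$
Averaging over $\phi$ gives $\mathbb E\,w=\frac12\operatorname{Re}\mathbb E\,\Xi\ge r^h/2$.

Next, let $W'$ be a conditionally independent copy of $W$ given all $V$-statistics. Using $\cos z\le1-z^2/2+z^4/24$,
$$\|P_Ve^{\mathrm i\mu W}\|^2=\mathbb E\cos\mu(W-W')\le\exp\big(-\mu^2\|(1-P_V)W\|^2+C^4\mu^4\big).$$
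The same holds for $U$, and the product of the two bounds is at most $\kappa$. Each party plays each role $h$ times. So Fact 4.3 and Lemma 4.5 give $\|P_T\Xi\|^2\le\kappa^h$.

For $\mathsf B$'s view, $P_Tw=b\operatorname{Re}\big(e^{\mathrm i(\phi+\mu\bar\beta)}P_T\Xi\big)$, and hence $|P_Tw|\le|P_T\Xi|$. The case of $\mathsf A$ is symmetric. ∎

**Claim B.3.** Run Protocol B.1 independently $4k$ times, and let $F\in[0,1]$ be a statistic of one party's $4k$ views. For all patterns $u,u'\in\{\pm1\}^{4k}$,
$$\big|\mathbb E[F\mid(w_j)_j=u]-\mathbb E[F\mid(w_j)_j=u']\big|\le\eta .$$

*Proof.* Let $z_j=P_jw_j$ and $\bar w=\mathbb E\,w$. By Claim B.2, $\bar w^2\le\mathbb E\,z_j^2\le\kappa^h<1$. Apply Lemma 4.5 to $\xi_j=(1+u_jw_j)/2$. It shows that $\mathbb E[F\mid(w_j)_j=u]=\mathbb E[Ff_u]$ for the density
$$f_u=\prod_j\frac{1+u_jz_j}{1+u_j\bar w}.$$
The $z_j$ are independent, so
$$\mathbb E\sqrt{f_uf_{u'}}=\prod_{j:\,u_j\ne u'_j}\frac{\mathbb E\sqrt{1-z_j^2}}{\sqrt{1-\bar w^2}}\ge(1-\kappa^h)^{4k}\ge1-4k\kappa^h .$$
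The statistical distance between the two densities is at most $\sqrt{1-(\mathbb E\sqrt{f_uf_{u'}})^2}\le\eta$. ∎

### B.2 From Bits to a Weak Erasure Channel

> **Protocol B.4.**
>
> 1. Repeat the following trial until it succeeds, at most $n$ times.
>    - Run Protocol B.1 $4k$ times. Divide the runs into groups $0$ and $1$, of $2k$ runs each.
>    - $\mathsf A$ picks uniform signs $m_0,m_1$, and sends $m_ga_j$ for each run $j$ in each group $g$.
>    - $\mathsf B$ multiplies by $b_j$ to obtain $m_gw_j$. A group is *clear* if its $2k$ values are equal. It is *split* if its first $k$ values are equal and its last $k$ values are their negation.
>    - $\mathsf B$ announces success if one group is clear and the other is split.
> 2. $\mathsf B$ tosses a fair coin. On heads, he names the clear group and outputs its common value. On tails, he names the split group and outputs $\bot$.
> 3. $\mathsf A$ outputs $m_g$ for the named group $g$.
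>
> If all trials fail, $\mathsf A$ outputs $1$, and $\mathsf B$ outputs $1$ or $\bot$ according to his coin.

Party $\mathsf B$ outputs $\bot$ with probability exactly $1/2$. Whether a trial succeeds, and which group is clear, depend only on the pattern $(w_j)_j$. Every pattern has positive limiting probability, so all trials fail with probability $o(1)$. The failed trials are independent of the successful one, and an adversary can sample them by itself. It therefore suffices to analyze a single trial conditioned on success.

*Agreement.* The clear group gives the wrong value only if all its $w_j$ equal $-1$. In the limit, this has conditional probability at most
$$\Big(\frac{1-\bar w}{1+\bar w}\Big)^{2k}\le e^{-4k\bar w}\le e^{-8}.$$

*$\mathsf B$'s security.* By symmetry, the index of the clear group is uniform. So $m_0,m_1$ and the named group are jointly independent of $\mathsf B$'s coin. Fix their values. For either value of the coin, $\mathsf A$'s $4k$ views follow a mixture of their laws given the various patterns. By Claim B.3, her limiting advantage is at most $\eta$.

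*$\mathsf A$'s security.* Fix the $4k$ values computed by $\mathsf B$, and $\mathsf A$'s sign for the clear group. The two choices of her sign for the split group correspond to two patterns, which differ by negating that group. Both have $k$ signs of each kind in that group, so they are equally likely. The rest of $\mathsf B$'s view is determined by his $4k$ views. By Claim B.3, he guesses the sign with limiting probability at most $(1+\eta)/2$.

Both $e^{-8}$ and $\eta$ are less than $0.001$. Suppose a requirement of a $0.001$-WEC failed for infinitely many $n\in N$. Passing to a convergent subset of those $n$ would contradict the bounds above. Thus Protocol B.4 is a $0.001$-WEC on $N$, and Theorem 4.2 gives OT on $N$. ∎

## C Missing Proofs

### C.1 Proving Lemma 4.4

By Hoeffding's inequality, all moments of $\Gamma w$ are bounded. The $\chi_i$ are orthonormal, so
$$\mathrm E_n[\Gamma w\cdot\Gamma w']=\frac1{\pi n}\,\mathrm E_n\sum_{i\in M}w(\omega,i)\,w'(\omega,i),$$
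which is the local expectation of $ww'$. Hence $\Gamma$ extends to an isometry.

The map $\Gamma$ takes bounded $(T,I)$-statistics to $(T,\chi)$-statistics. So it takes the range of $P_{(T,I)}$ into the range of $P_{(T,\chi)}$. It remains to show that if $P_{(T,I)}w=0$, then $\mathbb E[F\,\Gamma w]=0$ for every $(T,\chi)$-statistic $F$ with $|F|\le1$.

Fix $\gamma>0$ and a bounded local statistic $w'$ with $\|w-w'\|\le\gamma$. Keeping $T$ and the tape fixed, define
$$f(T,i)=\sqrt{\pi n}\;\mathrm E_\chi[\chi_iF(T,\chi)].$$
Then $\mathrm E_n[F\,\Gamma w']$ equals the local expectation $\mathrm E_n[fw']$. Moreover, $\mathrm E_nf^2\le1$ by Bessel's inequality.

Let $\hat f$ be the empirical estimate of $f$ from $n$ samples of $\chi$, drawn from a part of the tape that neither $F$ nor $w'$ reads. It is unbiased and has variance at most $1$. So $\mathrm E_n[\hat fw']=\mathrm E_n[fw']$ and $\mathrm E_n\hat f^2\le2$.

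The truncation $\hat f_C$ of $\hat f$ to $[-C,C]$ is a bounded $(T,I)$-statistic, and $\mathrm E_n|\hat f-\hat f_C|\le2/C$. Since $\mathbb E[\hat f_Cw]=0$,
$$|\mathbb E[F\,\Gamma w']|\le|\mathbb E[\hat f_C(w'-w)]|+\frac{2\sup|w'|}C\le\sqrt2\,\gamma+\frac{2\sup|w'|}C .$$
Letting $C\to\infty$ gives $|\mathbb E[F\,\Gamma w]|\le(1+\sqrt2)\gamma$. Let $\gamma\to0$. ∎

### C.2 Proving Lemma 4.5

Statistics of different runs are independent for every $n$, and hence in the limit. This gives the independence of the $P_j\xi_j$.

Fix $\gamma>0$. For each $j$, choose a statistic $h_j$ of $T_j$ and tape $j$ with $\|h_j-P_j\xi_j\|\le\gamma$. By truncation, the $h_j$ can be bounded independently of $\gamma$. For a bounded $(T_1,\dots,T_k)$-statistic $F$,
$$\mathrm E_n\Big[F\Big(\prod_j\xi_j-\prod_jh_j\Big)\Big]=\sum_j\mathrm E_n\Big[(\xi_j-h_j)\,F\prod_{i<j}h_i\prod_{i>j}\xi_i\Big].$$

In term $j$, the other runs and the used parts of their tapes can be sampled from an unread part of tape $j$. The term then equals $\mathrm E_n[(\xi_j-h_j)G]$, for a statistic $G$ of $T_j$ and tape $j$ that is bounded independently of $\gamma$. Its limit is $\mathbb E[(P_j\xi_j-h_j)G]=O(\gamma)$.

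Letting $\gamma\to0$ gives $\mathbb E[F\prod_j\xi_j]=\mathbb E[F\prod_jP_j\xi_j]$. Since $\prod_jP_j\xi_j$ lies in the range of $P_{(T_1,\dots,T_k)}$, the lemma follows. ∎

### C.3 Proving Lemma 5.4

**Leakage.** Let $V^*_a=(V,I,J,X^*_J)$. Give the coordinates independent uniform labels in $\{0,\dots,L-1\}$, and apply the chain rule in increasing order of labels. Dropping the conditioning on coordinates with equal labels gives
$$\frac1nH(X^*\mid V)\le\frac1L\sum_{t=0}^{L-1}H(X^*_I\mid V^*_{t/L}).$$

Let $\gamma\in(0,1)$ be rational, and let $F$ be a $V_a$-statistic with $|F|\le1-\gamma$ on all inputs. Entropy is at most cross-entropy, so
$$H(X_I^*\mid V^*_a)\le\mathrm E_n\log_2\frac2{1+X^*_IF(V^*_a)}=\mathrm E_n\log_2\frac2{1+X_IF(V_a)}+o(1).$$
The equality holds by indistinguishability, because the function being averaged is bounded and efficient.

Pass to the limit, and let $F$ approach $(1-\gamma)p_a$ using Fact 4.3. Since $1+(1-\gamma)X_Ip_a\ge(1-\gamma)(1+X_Ip_a)$,
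$$\limsup H(X_I^*\mid V^*_a)\le1-\mathbb E\,c(p_a)+\log_2\frac1{1-\gamma}$$
along the convergent set. Letting $\gamma\to0$ yields
$$\limsup\frac1nH(X^*\mid V)\le1-\frac1L\sum_{t=0}^{L-1}\mathbb E\,c(p_{t/L}).$$
Add the symmetric bound for $Y^*$. By Definition 1.1, the left-hand sides sum to at least $2-R$, so the protocol is $(c,R)$-hiding.

**Differential privacy.** Let $F\in[-1,1]$ be a $V_a$-statistic. Consider the predictor that guesses $X_I=\operatorname{sign}F$ with probability $|F|$, and abstains otherwise.

Fix $Y$, $I$, $J$, all entries of $X$ other than $X_I$, and a sign $b$. Apply CDP to the event that the predictor guesses $b$, comparing $X_I=b$ with $X_I=-b$. The $o(1)$ term is uniform over these choices, since the worst ones can be hard-wired. Averaging over them gives
$$\Pr[\text{correct guess}]\le e^\varepsilon\Pr[\text{wrong guess}]+\delta+o(1).$$

The two probabilities are $\mathrm E_n[|F|+FX_I]/2$ and $\mathrm E_n[|F|-FX_I]/2$. In the limit, the inequality rearranges to
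$$\mathbb E\big[Fp_a-\tau|F|\big]\le(1-\tau)\delta .$$
Letting $F$ approach $\operatorname{sign}(p_a)\mathbf 1_{|p_a|>\tau}$ gives $\mathbb E\,c_\varepsilon(p_a)\le\delta$. The same bound holds for $q_a$, so the protocol is $(c_\varepsilon,2\delta)$-hiding. ∎
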